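# De-Biased Machine Learning with an Arbitrarily Dense Nuisance Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference on a linear functional of a high-dimensional best linear predictor. De-biased estimators are known to tolerate a dense regression or a dense Riesz representer, provided that the other is sparse and the dense one has a small $\ell_1$ norm. We ask how dense it can be when neither is correctly specified, and show that there is no limit. One pass of multiplicative updates solves the population Riesz equations to accuracy $\sqrt{L/n}$, where $L=\log(2pn)$, for any representer with bounded mean square. The usual $\ell_1$-regularized sample analogs attain only $(L/n)^{1/4}$ in the worst case, however they are tuned. If one nuisance parameter has effective dimension $s$, the resulting estimator of the functional has error of order $n^{-1/2}+sL/n$. It supports root-$n$ inference when $sL\ll n^{1/2}$, which is the minimax threshold. The estimator built on sample analogs can fail as soon as $sL\gg n^{1/3}$.

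**Keywords:** De-biased Machine Learning, Riesz Representers, Dense Models, Misspecification, Exponentiated Gradient

## 1. Introduction

Let $W=(Y,X)$ have law $P$, let $b=b(X)$ be a dictionary of $p$ square-integrable functions, and put $G=\mathrm Ebb'$. We observe $n$ independent copies of $W$. The dimension $p$ may far exceed $n$, and $G$ may be singular. The best linear predictor $\gamma_0=b'\beta_0$ solves $G\beta_0=\mathrm EYb$. It need not be close to $\mathrm E[Y\mid X]$. The target is
$$\theta_0=\mathrm E\,m(X,\gamma_0),$$
where $m(x,\cdot)$ is linear. The Riesz representer $\alpha_0=b'\rho_0$ solves $G\rho_0=\mathrm Em(X,b)$.

**Example 1 (Projection Coefficients)** *Let $G$ be invertible and $\theta_0=a'\beta_0$. Then $\rho_0=G^{-1}a$, which is typically dense even if $\beta_0$ and $a$ are sparse. The quantity $\mathrm E\alpha_0^2=a'G^{-1}a$ can stay bounded while $\|\rho_0\|_1$ is of order $\sqrt p$.*

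**Example 2 (Regression-Adjusted Treatment Contrast)** *Let $X=(D,V)$ with $D$ binary, and $m(X,\gamma)=\gamma(1,V)-\gamma(0,V)$. Then $\alpha_0$ is the projection of the signed inverse propensity weight on the dictionary. Overlap bounds its mean square, but not its $\ell_1$ norm.*

Chernozhukov, Newey and Robins (2018), henceforth CNR, estimate $\theta_0$ by de-biased machine learning (DML). They average the score
$$\psi(\beta,\rho)=m(X,b)'\beta+\rho'b\,(Y-b'\beta)$$
over held-out data. The nuisance parameters are fitted by regularized minimum distance (RMD), which selects the smallest $\ell_1$ norm among approximate solutions of the sample equations. CNR show that one nuisance parameter can be dense if the other has effective dimension below $\sqrt n$, up to logarithms, and both lie in a fixed $\ell_1$ ball. Their bounds deteriorate polynomially as the ball grows.

We ask whether this ball is needed for the problem or only for the estimator. The bias of the score is
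$$\mathrm E\psi(\beta,\rho)-\theta_0=-(\beta-\beta_0)'G(\rho-\rho_0).\tag{1}$$
When $\|\beta-\beta_0\|_1$ is small, $\rho$ therefore need not be close to $\rho_0$. It only needs a small *imbalance*
$$\|G(\rho-\rho_0)\|_\infty=\|\mathrm Em(X,b)-G\rho\|_\infty .$$
This is the quantity that CNR constrain when they define a regularized representer in the population. How small can it be made from data, if all we know is that $\mathrm E\alpha_0^2$ is bounded? With $L=\log(2pn)$, our findings and their limitations are as follows.

1. Imbalance of order $\sqrt{L/n}$ is attainable in $O(np)$ operations under weak moment conditions (Theorem 1). This is the rate at which the vector $\mathrm Em(X,b)$ itself is estimated. It holds even when $\alpha_0$ cannot be estimated consistently.
2. Root-$n$ inference is possible if either nuisance parameter has effective dimension $s=o(\sqrt n/L)$ (Theorem 2 and Corollary 1). Neither has to be correctly specified, and we need not know which is sparse. The threshold cannot be improved (Proposition 1).
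3. Sample analogs do not achieve this. In the worst case, RMD and Lasso representers have imbalance at least of order $(L/n)^{1/4}$ at every tuning level. The CNR estimator can have bias of order $(sL/n)^{3/4}$, against our $sL/n$ (Theorem 3).
4. Our tuning uses a known upper bound on certain moments. Equivalence to the oracle estimator also needs the dense parameter to be approximable, although at no particular rate (Corollary 2).

Earlier results that leave one nuisance parameter unrestricted rely on a model for a conditional expectation [Javanmard and Montanari (2014); Athey et al. (2018); Hirshberg and Wager (2021); Wang and Shah (2024); Liu et al. (2023)]. Related results cover Gaussian designs, approximately sparse conditional means and partially linear models [Bellec and Zhang (2022); Bradic et al. (2019); Gu et al. (2026)]. The closest is Liu et al. (2023), who reach the same threshold when the sparse model is correctly specified. The usual argument balances the dictionary in the evaluation sample and then uses a residual with conditional mean zero. A projection residual lacks this property. For projections, Bühlmann and van de Geer (2015) and Liang and Tan (2025) impose sparsity on columns of $G^{-1}$, and Chernozhukov et al. (2022a) retain the $\ell_1$ bound. We remove these requirements.

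Our recursion is a variant of the exponentiated gradient method of Kivinen and Warmuth (1997). It uses averaging as in Polyak and Juditsky (1992) and a soft truncation in the spirit of Catoni (2012). The idea of enforcing many moment conditions by online learning comes from work on calibration and multiaccuracy [Gupta et al. (2022); Okoroafor et al. (2025); Lu et al. (2026)]. The predictors constructed there are bounded and generally lie outside the span of the test functions. We need a function in the span, so that it is orthogonal to $Y-\gamma_0$, and such a function need not be bounded. Deshpande et al. (2019) also construct de-biasing weights sequentially, to handle adaptive sampling in correctly specified models.

**Notation.** Write $\|t\|_G=(t'Gt)^{1/2}$, $\|\cdot\|_{P,q}$ for the $L^q(P)$ norm, and $\mathbb E_A$ for the average over observations in $A$. Fix an integer $K\ge2$ and suppose that $2K$ divides $n$. Put
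$$n_0=(n-n/K)/2,\qquad L=\log(2pn),\qquad \lambda=\sqrt{L/n_0},$$
and assume $\lambda\le1$. The law $P$ and the dictionary may change with $n$. Constants $C$ depend only on $K$ and on the moment bound $\kappa\geq 1$ below.

## 2. DML with Sequentially Corrected Riesz Representers

### 2.1. The Nuisance Parameters and Their Effective Dimensions

Put $Z^\beta=Yb$ and $Z^\rho=m(X,b)$. The score is then symmetric in its two arguments:
$$\psi(\beta,\rho)=\beta'Z^\rho+\rho'Z^\beta-\beta'bb'\rho .$$
A *pair* $(Z,t_0)$ means either $(Z^\beta,\beta_0)$ or $(Z^\rho,\rho_0)$. In each case $t_0$ is a solution of $Gt=\mathrm EZ$ with minimal $\ell_1$ norm, which we assume to exist. These are the parameters of CNR with the population slack set to zero. The residual vector $\xi=Z-bb't_0$ has mean zero.

**Definition 1 (Effective Dimension and RMD, after CNR)** *Put $s(0)=0$ and otherwise*
$$s(t_0)=\sup\big\{\|\delta\|_1^2/\|\delta\|_G^2:\ \delta\ne0,\ \|t_0+\delta\|_1\le\|t_0\|_1\big\}.$$
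*An RMD estimator on the sample $A$, with level $\ell$ and radius $B$, solves*
$$\min\|t\|_1:\qquad\|\mathbb E_A(Z-bb't)\|_\infty\le\ell,\qquad\|t\|_1\le B.$$

If $t_0$ has $k$ nonzero entries and the eigenvalues of $G$ are at least $c$, then $s(t_0)\le4k/c$.

### 2.2. Solving the Riesz Equations Out of Sample

We use the following moment condition on a pair.

**M** *For a known $\kappa\ge1$, all $j\le p$ and all $\delta\in\mathbb R^p$,*
$$\|\xi_j\|_{P,2}\le\kappa,\qquad\|b_j\,b'\delta\|_{P,2}\le\kappa\|\delta\|_G .$$

The second inequality holds if $|b_j|\le\kappa$. It also holds for normalized dictionaries whose span has equivalent $L^4$ and $L^2$ norms, such as Gaussian ones.

**Definition 2 (Sequential Correction)** *Take a starting value $\tilde t$ and observations $i=1,\dots,n_0$. Set $w^\pm_{0j}=1/(2pn)$ and write $U_i=1+\sum_{j\le p}(w^+_{ij}+w^-_{ij})$. Compute recursively*
$$t_i=\tilde t+\frac{w^+_{i-1}-w^-_{i-1}}{2\kappa\lambda\,U_{i-1}},\qquad g_i=\frac\lambda\kappa\big(Z_i-b(X_i)b(X_i)'t_i\big),$$
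$$w^\pm_{ij}=w^\pm_{i-1,j}\,\frac{\sqrt{1+g_{ij}^2}\pm g_{ij}}{1+2\lambda^2}.$$
*The corrected estimator is $\hat t=n_0^{-1}\sum_it_i$.*

**Theorem 1 (Imbalance without an $\ell_1$ Bound)** *Suppose M holds and $\tilde t$ is non-random. Let $H=8+4\|\tilde t-t_0\|_G^2$. Then*
$$\mathrm E\|G(\hat t-t_0)\|_\infty\le H\kappa\lambda,\tag{2}$$
*and for every $t\in\mathbb R^p$,*
$$\tfrac12\mathrm E\|\hat t-t_0\|_G^2+2\kappa\lambda\,\mathrm E\|\hat t-\tilde t\|_1\le2\|t-t_0\|_G^2+2H\kappa\lambda\|t-\tilde t\|_1+3/n.\tag{3}$$

Starting the representer at zero gives expected imbalance at most $(8+4\mathrm E\alpha_0^2)\kappa\lambda$. The iterates stay in an $\ell_1$ ball of radius $1/(2\kappa\lambda)$, which need not contain $\rho_0$ or anything close to it.

Inequality (3) with $t=t_0$ shows that the correction preserves the $\ell_1$ accuracy of a good starting value. We can therefore correct both nuisance parameters without deciding which is sparse.

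### 2.3. The DML Estimator and Its Properties

Let $N\in[1,\lambda^{-2}]$ be a known number for which R.2 below holds.

**Definition 3 (Corrected DML Estimator)** *Partition the sample into $K$ equal blocks. For each block $I$, split its complement into sets $A_0$ and $A_1$ of size $n_0$. For both pairs:*

1. *Compute RMD on $A_0$ with $\ell=\kappa\lambda$ and $B=\kappa\sqrt N$, returning zero if it is infeasible.*
2. *Apply Definition 2 on $A_1$, starting from this value.*

*Call the results $\hat\beta$ and $\hat\rho$. Let $\hat\theta_I$ and $\hat\sigma_I^2$ be the empirical mean and variance of $\psi(\hat\beta,\hat\rho)$ on $I$. Let $\hat\theta$ be the average of $\hat\theta_I$ over the blocks.*

In the following conditions one pair is called *sparse* and the other *dense*. The estimator does not use these labels.

**R.1** *Both pairs satisfy M and $\|t_0\|_G\le\kappa$.*

**R.2** *For a sample $A$ of size $n_0$, the following hold jointly with probability at least $1-\epsilon_n$. Both pairs obey $\|\mathbb E_AZ-\mathrm EZ\|_\infty\le\kappa\lambda$, the sparse pair obeys $\|\mathbb E_A\xi\|_\infty\le\kappa\lambda$, and*
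$$\|\delta\|_G^2\le2\,\mathbb E_A(b'\delta)^2+\|\delta\|_1^2/N\quad\text{for all }\delta.$$

**R.3** *The sparse pair has $s(t_0)\le s$, where $1\le s\le N/2$. With $Z^\dagger$ denoting the vector $Z$ of the dense pair, it obeys, for all $\delta$,*
$$\|\xi'\delta\|_{P,2}\le\kappa\|\delta\|_G,\qquad\mathrm E|\xi'\delta|^3\le\kappa^3\|\delta\|_1\|\delta\|_G^2,\qquad\|t_0'Z^\dagger\|_{P,3}\le\kappa.$$

**Remark 1 (Primitive Conditions)** *Let $\beta_0$ be the sparse parameter. Suppose that $Y$, $\gamma_0(X)$, $m(X,\gamma_0)$, all $b_j$, all $m(X,b_j)$ and the number $\mathrm E\alpha_0^2$ are bounded by a constant. Then the moment bounds in R.1 and R.3 hold. Hoeffding's inequality gives R.2 with $\epsilon_n\to0$ and $N=c/\lambda$ for a small constant $c$. This covers every $s=O(\sqrt n/L)$ for large $n$.*

*If $\rho_0$ is the sparse parameter, replace the bounds on $\gamma_0(X)$ and $m(X,\gamma_0)$ by a bound on $\alpha_0(X)$ and by $\|m(X,b'\delta)\|_{P,2}\lesssim\|\delta\|_G$.*

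Fix a block $I$. Let $\psi^\circ=\psi(\beta_0,\hat\rho)$ if $\beta_0$ is the sparse parameter, and $\psi^\circ=\psi(\hat\beta,\rho_0)$ otherwise. By (1), its mean given the data outside $I$ is exactly $\theta_0$. Denote its conditional variance by $\sigma_\circ^2$.

**Theorem 2 (One Sparse Parameter Suffices)** *Under R.1–R.3, for any $\Delta\in(0,1)$, with probability at least $1-\epsilon_n-4\Delta$,*
$$|\hat\theta_I-\mathbb E_I\psi^\circ|\le\frac{C}{\Delta^2}\,\frac{sL}{n}\qquad\text{and}\qquad\sigma_\circ^2\le\frac C\Delta .$$
*In particular, if $\epsilon_n\to0$, then $\hat\theta-\theta_0=O_P(n^{-1/2}+sL/n)$.*

The next two results hold along every sequence of laws satisfying R.1–R.3 with $\kappa$ fixed, $\epsilon_n\to0$ and $sL/\sqrt n\to0$. They are therefore uniform over the corresponding classes.

**Corollary 1 (Root-$n$ Confidence Intervals)** *For any fixed $c,z>0$, the interval*
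$$\hat\theta_I\pm z\,(\hat\sigma_I\vee c)/\sqrt{|I|}$$
*has length $O_P(n^{-1/2})$ and covers $\theta_0$ with probability at least $2\Phi(z)-1-o(1)$. If $\sigma_\circ$ is bounded away from zero with probability tending to one, then $\sqrt{|I|}(\hat\theta_I-\theta_0)/\hat\sigma_I$ converges in law to $N(0,1)$.*

**Corollary 2 (Adaptivity)** *Suppose also that $N\lambda^2\to0$ and that the dense parameter satisfies*
$$\inf_t\big\{\|t-t_0\|_G^2+\lambda\|t\|_1\big\}\to0.\tag{4}$$
*Then $\sqrt n(\hat\theta-\bar\theta)\to0$ in probability, where the oracle estimator $\bar\theta$ is the full-sample average of $\psi(\beta_0,\rho_0)$.*

Condition (4) holds if $\|t_0\|_1=o(\sqrt{n/L})$. It also holds for the projections of any fixed square-integrable function on nested dictionaries under a fixed $P$.

### 2.4. The Limits of Sample Analogs and Sharpness

In this subsection $p\ge n^3$ and $p$ is even. We first show that retuning RMD cannot replace the correction. The result also covers the Lasso representer of Chernozhukov et al. (2022b) with a common penalty level $\ell>0$, which minimizes
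$$\mathbb E_A(b'\rho)^2-2\rho'\mathbb E_AZ^\rho+2\ell\|\rho\|_1.$$

**Theorem 3 (Failure of Sample Analogs at Every Level)** *Let $1\le s=o(n/L)$. For large $n$ there are $P$, $b$ and $m$ satisfying the boundedness conditions of Remark 1, with $1/3\le\mathrm Eb_j^2\le1$ and $s(\beta_0)\le12s$, for which the following hold.*

*(a) Let $A$ be the complement of a block. With probability tending to one, every RMD or Lasso representer $\hat\rho$ computed on $A$, at every level and radius, obeys*
$$\|G(\hat\rho-\rho_0)\|_\infty\ge\tfrac1{96}\big(L/(sn)\big)^{1/4}.$$

*(b) Let $\check\theta$ be the cross-fitted DML estimator that uses such representers and RMD regressions with levels at least $2\lambda$. All levels and radii may depend on $P$ and on the training data. Then*
$$\check\theta-\theta_0\le-\tfrac1{96}(sL/n)^{3/4}+O_P(n^{-1/2}).$$

These laws also satisfy (4). For $n^{1/3}\ll sL\ll n^{1/2}$, the estimator $\check\theta$ is thus not root-$n$ consistent, while $\hat\theta$ is equivalent to the oracle.

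**Remark 2 (The Exponent $1/4$ Is Exact)** *Let the entries of $b$ and $Z$ be bounded, and let $\|t_0\|_G\le\kappa$. A minimizer of $\|t-t_0\|_G^2+2\sqrt\lambda\|t\|_1$ has imbalance at most $\sqrt\lambda$ and $\ell_1$ norm at most $\kappa^2/(2\sqrt\lambda)$. On that ball, the sample and population equations differ by $O(\sqrt\lambda)$ with probability tending to one. So RMD with $B=\infty$ and $\ell$ a large multiple of $\sqrt\lambda$ has imbalance $O_P((L/n)^{1/4})$. This matches part (a) with $s=1$.*

The last result adapts the standard sparse-mixture lower bound [Cai and Guo (2017); Collier et al. (2017)] to bounded variables.

**Proposition 1 (Sharpness of the Threshold)** *Let $s$ be an integer with $1\le s\le\sqrt{n/L}$. There is a family of laws satisfying the boundedness conditions of Remark 1, with $s(\beta_0)=s(\rho_0)\le4s$, such that*
$$\inf_T\sup_P\ \mathrm P\big(|T-\theta_0|\ge sL/(8n)\big)\ge1/2-o(1),$$
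*where the infimum is over all estimators.*

Consider the bounded models of Remark 1 in which the sparse parameter has effective dimension at most $s$, where $s\ge4$. By Theorem 2 and Proposition 1, uniform root-$n$ estimation is possible if and only if $sL=O(\sqrt n)$. The threshold is the same whether the other parameter is equally sparse or arbitrarily dense.

## 3. Proofs

**Proof of Theorem 1.** Put
$$e_i=t_i-t_0,\quad e=\hat t-t_0,\quad d=t_0-\tilde t,\quad Q=n_0^{-1}\textstyle\sum_i\|e_i\|_G^2,$$
and $\omega=1/(1+2\lambda^2)\in[1/3,1]$. By convexity, $\|e\|_G^2\le Q$. Let $\mathrm E_{i-1}$ denote expectation given the first $i-1$ observations, which determine $t_i$. The iterates are bounded, so all expectations below are finite.

We have $\mathrm E_{i-1}g_i=-(\lambda/\kappa)Ge_i$, and M gives $\mathrm E_{i-1}g_{ij}^2\le2\lambda^2(1+\|e_i\|_G^2)$. Since $\sqrt{1+g^2}\le1+g^2/2$,
$$\mathrm E_{i-1}\Big[\sqrt{1+g_{ij}^2}\pm g_{ij}\Big]\le1\mp\frac\lambda\kappa(Ge_i)_j+\lambda^2(1+\|e_i\|_G^2).\tag{5}$$

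*Step 1.* We bound the growth of $U_i$. Let $\mu_i=1-1/U_{i-1}$, so that $2\kappa\lambda\|t_i-\tilde t\|_1\le\mu_i\le1$. Multiply (5) by $\omega w^\pm_{i-1,j}/U_{i-1}$ and sum over $j$ and both signs. Using $1=\omega(1+2\lambda^2)$ and $t_i-\tilde t=e_i+d$, we get
$$
\begin{aligned}
\mathrm E_{i-1}\frac{U_i}{U_{i-1}}-1&\le\omega\lambda^2\big[-2(t_i-\tilde t)'Ge_i+\mu_i\|e_i\|_G^2-\mu_i\big]\\
&\le\omega\lambda^2\big[-\|e_i\|_G^2-2d'Ge_i-2\kappa\lambda\|t_i-\tilde t\|_1\big].
\end{aligned}
$$
Apply $\log x\le x-1$, sum over $i$, and divide by $\omega n_0\lambda^2=\omega L$. Since $\log U_0\le1/n$, $U_{n_0}\ge1$ and $L\ge1$,
$$\mathrm EQ+2\kappa\lambda\,\mathrm E\|\hat t-\tilde t\|_1+L^{-1}\mathrm E\log U_{n_0}\le-2\,\mathrm E\,d'Ge+3/n.\tag{6}$$
As $-2d'Ge\le2\|d\|_G^2+Q/2$, it follows that
$$\mathrm EQ+L^{-1}\mathrm E\log U_{n_0}\le4\|d\|_G^2+3.\tag{7}$$

*Step 2.* We prove (2). Let $S_j=\sum_i\operatorname{arsinh}g_{ij}$, and note that $\exp(\pm\operatorname{arsinh}g)=\sqrt{1+g^2}\pm g$. Then
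$$U_{n_0}\ge w^\pm_{n_0,j}=\omega^{n_0}\exp(-L\pm S_j)\ge\exp(-3L\pm S_j),$$
so $\|S\|_\infty\le3L+\log U_{n_0}$.

By (5), the inequality $1+x\le\exp(x)$ and iterated conditioning,
$$\mathrm E\exp\Big\{\pm S_j\pm\frac{n_0\lambda}\kappa(Ge)_j-L(1+Q)\Big\}\le1,$$
where the two signs agree. By Jensen's inequality, the largest of these $2p$ exponents has mean at most $\log(2p)\le L$. Together with (7), this gives
$$\frac{n_0\lambda}\kappa\,\mathrm E\|Ge\|_\infty\le L+\mathrm E\|S\|_\infty+L(1+\mathrm EQ)\le LH.$$
Since $n_0\lambda^2=L$, this is (2).

*Step 3.* For any $t$, write $d=(t_0-t)+(t-\tilde t)$. Then
$$-2d'Ge\le2\|t-t_0\|_G^2+Q/2+2\|t-\tilde t\|_1\|Ge\|_\infty .$$
Substituting into (6) and using (2) proves (3). ■

**Proof of Theorem 2.** By symmetry, let $\beta_0$ be the sparse parameter. Let $\mathcal E$ be the event in R.2 for $A_0$, and put $\hat G=\mathbb E_{A_0}bb'$.

*Step 1.* We bound the errors of the starting values on $\mathcal E$. For either pair, if RMD is feasible, then
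$$\tilde t'\hat G\tilde t\le\tilde t'Gt_0+2\kappa\lambda B\le\kappa\|\tilde t\|_G+2\kappa^2.$$
By R.2, $\|\tilde t\|_G^2\le2\kappa\|\tilde t\|_G+5\kappa^2$, so $\|\tilde t\|_G\le4\kappa$. Hence $\|\tilde t-t_0\|_G\le5\kappa$. This also holds in the infeasible case, so $H\le C$ for both pairs.

For the sparse pair, taking $\delta=-\beta_0$ in Definition 1 gives $\|\beta_0\|_1\le\kappa\sqrt s\le B$. Thus $\beta_0$ is feasible. The error $\delta=\tilde\beta-\beta_0$ then satisfies $\|\beta_0+\delta\|_1\le\|\beta_0\|_1$ and $\|\hat G\delta\|_\infty\le2\kappa\lambda$. Therefore
$$\|\delta\|_1^2\le s\|\delta\|_G^2\le4\kappa\lambda s\|\delta\|_1+\|\delta\|_1^2/2,$$
which gives $\|\tilde\beta-\beta_0\|_1\le8\kappa s\lambda$.

*Step 2.* Put $u=\hat\beta-\beta_0$ and $v=\hat\rho-\rho_0$. Apply Theorem 1 conditionally on $A_0$. In (3) take $t=\beta_0$ for the sparse pair and $t=\tilde\rho$ for the dense pair. Since $1/(n\lambda)\le\lambda$, on $\mathcal E$ the conditional means of $\|u\|_1$, $\|Gv\|_\infty$ and $\|v\|_G^2$ are at most $Cs\lambda$, $C\lambda$ and $C$. By Markov's inequality, with probability at least $1-\epsilon_n-3\Delta$,
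$$\|u\|_1\le Cs\lambda/\Delta,\qquad\|Gv\|_\infty\le C\lambda/\Delta,\qquad\|v\|_G^2\le C/\Delta.\tag{8}$$

*Step 3.* Condition on the data outside $I$. The remainder
$$R=\psi(\hat\beta,\hat\rho)-\psi^\circ=u'\xi^\rho-(b'u)(b'v)$$
has mean $-u'Gv$, which on (8) is at most $Cs\lambda^2/\Delta^2$ in absolute value. By M and Minkowski's inequality,
$$\|R\|_{P,2}\le\kappa\|u\|_1(1+\|v\|_G)\le Cs\lambda\Delta^{-3/2}.$$
By Chebyshev's inequality, $\mathbb E_IR$ is within $Cs\lambda n^{-1/2}\Delta^{-2}$ of its mean, except with probability $\Delta$. This proves the first bound.

Finally, $\psi^\circ=\beta_0'Z^\rho+\hat\rho'\xi^\beta$, so R.3 gives $\sigma_\circ\le\kappa+\kappa\|\hat\rho\|_G$. The second bound follows from (8). The rate for $\hat\theta$ follows by Chebyshev's inequality and averaging over the blocks. ■

**Proof of Corollary 1.** By construction, $\|\hat\rho\|_1\le B+1/(2\kappa\lambda)\le C/\lambda$. By R.3 and (8), the conditional third absolute moment of $\psi^\circ-\theta_0$ is $O_P(1/\lambda)$. This is $o_P(\sqrt n)$ because $L\to\infty$.

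Apply the von Bahr–Esseen inequality with exponent $3/2$ to $(\psi^\circ-\theta_0)^2$. It shows that the empirical variance of $\psi^\circ$ on $I$ is $\sigma_\circ^2+o_P(1)$. Also $(\mathbb E_IR^2)^{1/2}=O_P(s\lambda)=o_P(1)$. Hence $\hat\sigma_I=\sigma_\circ+o_P(1)=O_P(1)$.

By Theorem 2, $\sqrt{|I|}(\hat\theta_I-\theta_0)=T+o_P(1)$, where $T=\sqrt{|I|}(\mathbb E_I\psi^\circ-\theta_0)$. Fix $c'>0$. On $\{\sigma_\circ\ge c'\}$, the Berry–Esseen theorem puts the conditional distribution function of $T/\sigma_\circ$ uniformly within $o_P(1)$ of $\Phi$. On $\{\sigma_\circ<c'\}$, the conditional probability that $|T|>zc/2$ is at most $4c'^2/(zc)^2$. For small $c'$ this is below $2-2\Phi(z)$. Both claims follow. ■

**Proof of Corollary 2.** We have $\lambda\|\tilde\rho\|_1\le\kappa\lambda\sqrt N\to0$. Thus (3), applied on $\mathcal E$, and (4) give $\|v\|_G=o_P(1)$. The difference $\psi^\circ-\psi(\beta_0,\rho_0)=v'\xi^\beta$ has conditional mean zero and conditional standard deviation at most $\kappa\|v\|_G$. Its average over $I$ is therefore $o_P(n^{-1/2})$. Apply Theorem 2 and average over the blocks. ■

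**Proof of Theorem 3.** The construction lets noise terms imitate part of the representer in the sample at no additional $\ell_1$ cost.

*Step 1.* We define the model. Put
$$\tau=s^{-1/2},\qquad\eta=(\lambda/\tau)^{1/2},\qquad a=4\tau\eta .$$
Then $(sL/n)^{1/4}\le\eta\to0$. Assume $\eta\le1/4$, so that $a\le\tau\le1$ and $\lambda\le\tau/16$.

Let $p=2q+2$. Let $D$ be uniform on $\{1,2,3\}$ and put $D_k=1(D=k)$. Let $V_1,\dots,V_q,\varepsilon$ be independent random signs, independent of $D$. Set
$$X=(D,V),\qquad Y=D_1(1+\varepsilon),\qquad m(X,\gamma)=(D_1+D_2)\gamma(X).$$
The dictionary consists of $\tau D_1\pm D_3$ and $aD_2\pm D_1V_j$ for $j\le q$. Then $\gamma_0=D_1$ and $\alpha_0=D_1+D_2$, and the boundedness conditions hold.

Each function in the span has the form $f=yD_1+xD_2+zD_3+D_1V'\zeta$. Since $|t^+|+|t^-|=|t^++t^-|\vee|t^+-t^-|$, the least $\ell_1$ norm of a coefficient vector for $f$ is
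$$J(f)=\max(|y|/\tau,|z|)+\max(|x|/a,\|\zeta\|_1).$$
In particular, $\|\rho_0\|_1\le2/a$ and $\lambda\|\rho_0\|_1\le\eta/2$, so (4) holds.

The vector $\beta_0$ is supported on the first two terms. If $\|\beta_0+\delta\|_1\le\|\beta_0\|_1$ and $f=b'\delta$, then $\|\delta\|_1\le2\max(|y|/\tau,|z|)$, while $\|\delta\|_G^2\ge(y^2+z^2)/3$. Hence $s(\beta_0)\le12s$.

Write $r=\alpha_0-f$ for the representer and $r=Y-f$ for the regression. The RMD constraints are
$$\tau|\mathbb E_AD_1r|+|\mathbb E_AD_3r|\le\ell,\qquad a|\mathbb E_AD_2r|+\max_j|\mathbb E_AD_1V_jr|\le\ell.\tag{9}$$
We may ignore the radius, since it does not change the solutions of a feasible problem.

*Step 2.* We show that the following hold with probability tending to one:

- (i) $\pi_k:=\mathbb E_AD_k\in[1/4,1/2]$ for $k=1,2,3$.
- (ii) $|\mathbb E_AD_1\varepsilon|$, $|\mathbb E_AD_1V_j|$ and $|\mathbb E_AD_1V_j\varepsilon|$ are at most $\lambda$ for all $j$.
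- (iii) Some $\zeta^*$ with $\|\zeta^*\|_1\le1$ satisfies $V'\zeta^*=\lambda/4$ at every observation in $A$.

As $|A|=2n_0$, claims (i) and (ii) follow from Hoeffding's inequality. Claim (iii) is an instance of a known property of random polytopes (Litvak et al., 2005), and we prove it directly.

Let $\mathbf V$ be the $|A|\times q$ matrix of signs, and put $\zeta_j=q^{-1}\prod_{i\in A}(1+\lambda \mathbf V_{ij}/3)\geq 0$. Then $\|\zeta\|_1$ has mean $1$, and each entry of $\mathbf V\zeta$ has mean $\lambda/3$. Each of these variables has variance at most
$$(1+\lambda^2/9)^{2n_0}/q\le(2pn)^{1/4}/q=O(n^{-2}).$$
Thus $\|\zeta\|_1=1+o_P(1)$, and $\nu=(\lambda/3)\mathbf 1-\mathbf V\zeta$ has $\|\nu\|_2=o_P(1)$.

The expected squared Frobenius distance of $\mathbf V\mathbf V'/q$ from the identity is at most $n^2/q\to0$. So, with probability tending to one, the minimum Euclidean norm solution of $\mathbf V\zeta^\dagger=\nu$ exists and obeys $\|\zeta^\dagger\|_1\le\sqrt q\|\zeta^\dagger\|_2\le2\|\nu\|_2$. Take $\zeta^*=\frac34(\zeta+\zeta^\dagger)$. From now on assume (i)–(iii).

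*Step 3.* We prove (a). Write $\hat y,\hat x,\hat z,\hat\zeta$ for the coordinates of $\hat\alpha=b'\hat\rho$. Put
$$x_\ell=\Big(1-\frac{\ell}{a\pi_2}\Big)_+,\qquad h=\min\Big(\frac12,\frac\ell\tau\Big),\qquad\phi=\frac\lambda{4a}=\frac\eta{16}.$$
Every function satisfying (9) has $|x|\ge x_\ell$. We claim that
$$|\hat y|\le1-3h/4-\phi x_\ell.\tag{10}$$

For RMD, consider the competitor
$$\bar x=\Big(1-\frac{\ell-\lambda h}{a\pi_2}\Big)_+,\qquad\bar\zeta=\frac{\bar x}a\zeta^*,\qquad\bar y=1-h-\phi\bar x,\qquad\bar z=0.$$
Since $\lambda h\le\ell$, we have $x_\ell\le\bar x\le1$ and $\bar y\ge0$. By (iii), the competitor's residual on the sample is $hD_1+(1-\bar x)D_2$, so by (ii) it satisfies (9). Optimality gives
$$|\hat y|/\tau+x_\ell/a\le\bar y/\tau+\bar x/a.$$
Because $\tau(\bar x-x_\ell)/a\le4\lambda\tau h/a^2=h/4$, this proves (10).

The Lasso minimizes $\mathbb E_Ar^2+2\ell J(f)$. Its solution has $\hat z=0$ and satisfies (9) by the first-order conditions. If $\hat y=0$, then (10) holds. Otherwise the first constraint in (9) is tight. The root mean square $\varrho$ of the residual over observations with $D=1$ is then at least $\ell/\tau\geq h$.

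Now keep $\hat x$, put $\bar y=(1-\varrho-\phi|\hat x|)_+$, and take the multiple $\bar\zeta$ of $\zeta^*$ for which $V'\bar\zeta=(1-\varrho)_+-\bar y$ on the sample. Then $\|\bar\zeta\|_1\le|\hat x|/a$. The residual on $\{D=1\}$ becomes the constant $\min(\varrho,1)$, so the squared loss does not increase. Optimality forces $|\hat y|\le\bar y$, which again gives (10).

If $\ell\le a/8$, then $x_\ell\ge1/2$. If $\ell>a/8$, then $h\ge\eta/2$. In both cases (10) gives
$$1-|\hat y|\ge\eta/32.\tag{11}$$
The first two coordinates of $G(\rho_0-\hat\rho)$ average to $\tau(1-\hat y)/3\ge\tau\eta/96$. This proves (a).

*Step 4.* We compute the RMD regression at a level $\ell\ge2\lambda$. Let
$$y^*=\big(1+(\mathbb E_AD_1\varepsilon-\ell/\tau)/\pi_1\big)_+ .$$
By (i) and (ii), $y^*\le1-\eta^2$, and $y^*D_1$ satisfies (9). If $y^*=0$, it is clearly the only solution.

If $y^*>0$, the first constraint in (9) forces $y\ge y^*-4\lambda\|\zeta\|_1+|z|/2$. Every feasible $f$ therefore has
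$$\tau J(f)\ge y^*+|z|/2+(\tau-4\lambda)\max(|x|/a,\|\zeta\|_1).$$
Since $\tau>4\lambda$, the fitted regression is again $y^*D_1$. By (1) and (11), the conditional bias of the score is
$$-(1-y^*)(1-\hat y)/3\le-\eta^3/96.$$

*Step 5.* It remains to bound the conditional variance. The score is
$$D_1\big[y^*+(\hat y+V'\hat\zeta)(1-y^*+\varepsilon)\big],$$
and its $L^2(P)$ norm is at most $3+2\|\hat\zeta\|_2$.

For both estimators, $J(\hat\alpha)\le J(\alpha_0)\le2/a$, because $\alpha_0$ has zero residual. Also $\ell J(\hat\alpha)\le1/2$, where $\ell$ is the level of the representer. For the Lasso this follows by comparison with $f=0$, and for RMD from feasibility of the Lasso solution. The constraints then give
$$\mathbb E_A\hat\alpha^2\le\mathbb E_A\hat\alpha\alpha_0+1/2 .$$
Hence $\mathbb E_A\hat\alpha^2\le4$ and $\mathbb E_A|D_1V'\hat\zeta|\le3$.

Symmetrization and contraction give
$$\sup_{\|\zeta\|_1\le1}\big|(\mathbb E_A-\mathrm E)|D_1V'\zeta|\big|=O_P(\lambda).$$
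Khintchine's inequality gives $\|\zeta\|_2\le3\sqrt2\,\mathrm E|D_1V'\zeta|$ for every $\zeta$. Thus
$$\|\hat\zeta\|_2\le3\sqrt2\,\big(3+O_P(\lambda/a)\big)=O_P(1),$$
uniformly in the tuning. Each block average is therefore within $O_P(n^{-1/2})$ of its conditional mean, and (b) follows. ■

**Proof of Proposition 1.** Let $V$ be uniform on $\{-1,1\}^p$, and let $D\in\{-1,1\}$ have $\mathrm E[D\mid V]=V't$ with $\|t\|_1\le1/2$. Put $X=(D,V)$, $Y=D$, $b=V$ and $m(X,\gamma)=D\gamma(X)$. Then $G$ is the identity, $\beta_0=\rho_0=t$ and $\theta_0=\|t\|_2^2$.

Compare $t=0$ with the following prior. Take $s$ disjoint groups of $\lfloor p/s\rfloor$ coordinates. In each group, independently, set one uniformly chosen coordinate to $\frac12\sqrt{L/n}$, and leave all others zero. Under the prior, $\|t\|_1\le1/2$, $s(t)\le4s$ and $\theta_0=sL/(4n)$.

Let $t,\bar t$ be independent draws from the prior. The second moment of the mixture likelihood ratio is
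$$\mathrm E(1+t'\bar t)^n\le\mathrm E\exp(nt'\bar t)\le\Big(1+\frac{(2pn)^{1/4}}{\lfloor p/s\rfloor}\Big)^s\to1,$$
because $s^2\le n$ and $p\ge n^3$. The total variation distance between the two hypotheses tends to zero. Their values of $\theta_0$ differ by $sL/(4n)$, which proves the claim. ■
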